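\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dis}{dis}
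\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\err}{err}

\title{Optimal List Replicability from Littlestone Dimension,\\
and a Polynomial Bound from Its Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if a concept class $\cH$ on a countable domain has Littlestone dimension $d$ and dual Littlestone dimension $d^*$, then its list replicability number obeys
\[
\LR(\cH)\le \min\bigl\{2^{O(d)},\ \poly(d,d^*)\bigr\}.
\]
The first bound is optimal up to the constant in the exponent. It closes the gap between the known lower bound $2^{\Omega(d)}$ and the upper bound $2^{O(d\log d)}$ of Blondal, Hatami, Lalov, and Tretiak. It is attained with $2^{O(d)}\eps^{-1}\log(2/\eps)\log(2/\delta)$ examples. The second bound is exponentially smaller whenever $d^*$ is polynomial in $d$, as it is for every symmetric sign matrix.

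For the first bound we assign each hypothesis an entropic cost and show that only $2^{O(d)}$ hypotheses come close to minimizing it. For the second we reduce learning to a selection problem on a graph of bounded degree, which we solve with the Lov\'asz local lemma.
\end{abstract}

\section{Introduction}

Two runs of a learning algorithm on independent samples will usually return different hypotheses. \emph{List replicability}~\cite{CMY23,DPVV23} measures how far this variation can be reduced. It asks that, for each realizable distribution, almost all runs end in a short list of accurate hypotheses. The least list size that can be achieved at every accuracy is the \emph{list replicability number} $\LR(\cH)$ of the class $\cH$ (Definition~\ref{def:lr}).

This number is finite exactly when the Littlestone dimension $d$ of $\cH$ is finite~\cite{ABLMM22,BLM20,CMY23}, so it is natural to ask how fast it can grow with $d$. Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY24} showed that it can be $\Omega(2^d)$, while the work of Bun, Livni, and Moran~\cite{BLM20} bounds it by $2^{2^{O(d)}}$. Recently, Blondal, Hatami, Lalov, and Tretiak~\cite{BHLT26} proved
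\begin{equation}\label{eq:previous}
\LR(\cH)\le 2^{O(d\min\{\log d,\,v^*\})},
\end{equation}
where $v^*$ is the dual VC dimension. This leaves two questions. Is the extra factor in the exponent necessary? And, since \eqref{eq:previous} is never better than exponential in $d$, which Littlestone classes admit much shorter lists? We settle the first question and give a broad sufficient condition for the second.

\begin{theorem}[Informal version of Theorems~\ref{thm:main1} and~\ref{thm:main2}]\label{thm:informal}
If $\cH$ is a class on a countable domain with Littlestone dimension $d$ and dual Littlestone dimension $d^*$, then
\[
\LR(\cH)\le \min\bigl\{2^{O(d)},\ \poly(d,d^*)\bigr\}.
\]
\end{theorem}

Thus the largest list replicability number at Littlestone dimension $d$ is $2^{\Theta(d)}$, and a class can need exponentially long lists only if its dual has exponentially large Littlestone dimension.

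The factor $\log d$ in \eqref{eq:previous} is the price of passing to a subclass that is stable on $d$ points at once, which may retain only a $d^{-\Theta(d)}$ fraction of the mass. Our $2^{O(d)}$ bound avoids this step. We charge a hypothesis both for the mass it gives up and for the disagreement that remains, and we count the hypotheses of nearly minimal charge by an information-theoretic induction.

The polynomial bound has a separate proof. Littlestone dimension is used to confine the learner to a finite set of hypotheses, which we call a container. Dual Littlestone dimension is then used to control how containers overlap.

\subsection{Applications and related work}

\paragraph{Global stability and random bits.}
The global stability parameter of $\cH$ equals $1/\LR(\cH)$~\cite{CMY23}, so its worst-case value is $2^{-\Theta(d)}$. As in~\cite{BHLT26}, one can apply the conversion of Hopkins and Moran~\cite{HM25}, which gives $\rho$-replicability in the sense of~\cite{ILPS22} with $O(\log\LR(\cH)+\log(1/\rho))$ shared random bits. By Theorem~\ref{thm:informal}, for $d\ge2$ this is
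\[
O\bigl(\min\{d,\log(d+d^*)\}+\log(1/\rho)\bigr).
\]

\paragraph{Finite classes.}
Zhang~\cite{Zhang26} proved the sharp bound $\LR(\cH)=O(\log (2|\cH|)\log(2|\cX|))$ for classes on a finite domain $\cX$. Section~1.4 of that paper describes the earlier polylogarithmic bounds. These results depend on the size of the class and do not apply to infinite classes. Since $d\le\log_2|\cH|$ and $d^*\le\log_2|\cX|$, our polynomial bound is an analogue of them that does not depend on size. Its degree is much larger than two, so it does not subsume Zhang's theorem.

\paragraph{Primal and dual dimension.}
Hatami and Lalov~\cite{HL26} showed that each of $d$ and $d^*$ is at most singly exponential in the other. With their theorem, our polynomial bound gives a second proof of $\LR(\cH)\le2^{O(d)}$, and it also gives $\LR(\cH)\le 2^{O(d^*)}$. Neither proof below uses their result. We do not determine the best base of the exponential, and we do not know whether $d^*$ can be replaced by $v^*$ in the polynomial bound.

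\paragraph{Sources of the techniques.}
Good sets are due to Malliaris and Shelah~\cite{MS14} and were developed for Littlestone classes by Malliaris and Moran~\cite{MM24}. The idea of applying them to the output distribution of an empirical risk minimizer is from~\cite{BHLT26}. Information increments are a familiar tool in regularity theory~\cite{Tao06}, and Gibbs weights appear in work on finite classes~\cite{Zhang26}.

The second proof closes the class under near-unanimous majorities, an operation studied in~\cite{MMM25}. That such aggregation lowers Littlestone dimension was observed in~\cite{BHLT26} and by Moran and Yan~\cite{MY26}. We also take from Moran and Yan the idea of adding a rank bonus to the score of a hypothesis. Our selection lemma uses the random shifts of low-diameter graph decompositions~\cite{LS93,MPX13}; such decompositions were combined with the local lemma in~\cite{GKL03}. Rounding at a random threshold is a standard device in replicability~\cite{ILPS22}.

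\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation and recalls standard tools. The two theorems are stated in Section~\ref{sec:results} and their proofs are outlined in Section~\ref{sec:overview}. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs and can be read independently.

\subsection{AI methodology}
This paper, including its proofs, was produced by an AI model. It has not been refereed or formally verified.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning setting.}
Let $\cX$ be a nonempty countable set and let $\emptyset\neq\cH\subseteq\{\pm1\}^\cX$. A \emph{hypothesis} is any $f\in\{\pm1\}^\cX$. Its loss under a distribution $D$ on $\cX\times\{\pm1\}$ is $\loss_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. The distribution is \emph{realizable} when members of $\cH$ have arbitrarily small loss. Learning rules may be randomized and may return hypotheses outside $\cH$.

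\begin{definition}[\cite{CMY23,DPVV23}]\label{def:lr}
A learning rule is \emph{$(\eps,L)$-list replicable} for $\cH$ if each $\delta\in(0,1)$ admits a sample size $n$ with the following property. For each realizable $D$ there is a set of at most $L$ hypotheses, all of loss at most $\eps$, that contains the output on $S\sim D^n$ with probability at least $1-\delta$. The number $\LR(\cH)$ is the least $L$ for which such a rule exists for every $\eps\in(0,1)$.
\end{definition}

Our rules take $\delta$ as an input. To obtain a single rule, choose strictly increasing sample sizes for $\delta=2^{-1},2^{-2},\dots$ and read $\delta$ off the size of the sample.

\paragraph{Dimensions.}
Consider a complete binary tree whose internal nodes carry points of $\cX$. A hypothesis \emph{follows} the branch that turns at each node according to its value there. The tree is \emph{shattered} by $\cH$ if each branch is followed by a member of $\cH$. The \emph{Littlestone dimension} $\ldim(\cH)$ is the greatest depth of a shattered tree, with $\ldim(\emptyset)=-1$. The \emph{dual class} $\cH^*$ consists of the functions $h\mapsto h(x)$ on $\cH$, for $x\in\cX$. We identify set families with their classes of indicator functions. The following facts hold for nonempty classes of finite Littlestone dimension on any domain~\cite{Ass83,Lit88}.
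\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $\VC(\cH)\le\ldim(\cH)$ and $\VC(\cH^*)<2^{\VC(\cH)+1}$.
\item\label{L2} For every $x$, one of the two classes $\{h\in\cH:h(x)=b\}$, $b=\pm1$, has smaller Littlestone dimension than $\cH$.
\item\label{L3} A deterministic online predictor, the standard optimal algorithm (SOA), makes at most $\ldim(\cH)$ mistakes on any sequence labeled by a member of $\cH$.
\end{enumerate}

\paragraph{Majorities and good sets.}
For a finite nonempty set or tuple $G$ of hypotheses, let $\Maj(G)$ be its pointwise majority, with ties resolved to $+1$. Let $b(G)$ be the maximum over $x$ of the fraction of $G$ that disagrees with $\Maj(G)$ at $x$. For a countably supported distribution $\nu$ on hypotheses, put
\[
\dis(\nu,f)=\sup_{x\in\cX}\ \nu\{h:h(x)\ne f(x)\}.
\]
If $\nu_G$ is the average of distributions $\nu_f$, $f\in G$, then the triangle inequality at each $x$ gives
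\begin{equation}\label{eq:average}
\dis(\nu_G,\Maj(G))\le b(G)+\E_{f\in G}\dis(\nu_f,f).
\end{equation}

\begin{lemma}[{\cite{MM24,MS14}; see \cite[Lemma 6.2]{BHLT26}}]\label{lem:good}
Let $\mu$ be a countably supported distribution on a class of Littlestone dimension at most $d$, and let $0<\eta<1/2$. Then some set $A$ and some hypothesis $f$ satisfy $\mu(A)\ge\eta^d$ and $\dis(\mu(\cdot\mid A),f)\le\eta$.
\end{lemma}

\begin{proof}
While some point has both labels with conditional probability above $\eta$, condition on a label that lowers the dimension of the support. By \ref{L2} this is possible, and it happens at most $d$ times.
\end{proof}

\paragraph{Uniform convergence.}
An \emph{ERM} is a deterministic rule that returns a member of $\cH$ consistent with its sample whenever there is one. For realizable $D$, it has loss at most $\eps$ with probability at least $1-\delta$ when given $O((\VC(\cH)\log(2/\eps)+\log(2/\delta))/\eps)$ examples~\cite{BEHW89}. We also use the standard Rademacher bound for Lipschitz functions of the convex hull of a VC class.

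\begin{lemma}[{see \cite[Sections 3 and 4]{BBL05}}]\label{lem:uc}
Let $\cG$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$, where $v\ge1$, and let $\psi:[0,1]\to\mathbb R$ be $\kappa$-Lipschitz. Let $\widehat P$ be the empirical distribution of $k$ independent draws from a countably supported distribution $P$. With probability at least $1-\delta$,
\[
\sup_{g\in\operatorname{conv}\cG}\bigl|\E_{\widehat P}\,\psi\circ g-\E_P\,\psi\circ g\bigr|
= O\left(\kappa\sqrt{\frac{v+\ln(1/\delta)}{k}}\right).
\]
In particular, for each $\gamma\in(0,1)$ there is a length $O(v/\gamma^2)$, independent of $P$, such that some tuple of that length from $\supp P$ estimates the means of all $g\in\cG$ to within $\gamma$.
\end{lemma}

\paragraph{Relative entropy.}
Relative entropy $\KL$ is measured in nats, and $\TV$ is total variation distance. We use Pinsker's inequality $\KL(\nu\|\mu)\ge2\TV(\nu,\mu)^2$ and three other standard facts. For an event $E$, a bounded function $g$, and the average $\nu_G$ of finitely many distributions $\nu_f$,
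\begin{align}
\nu(E)\ln(1/\mu(E))&\le \KL(\nu\|\mu)+\ln2,\label{eq:event}\\
\inf_\nu\{\KL(\nu\|\mu)+\E_\nu g\}&=-\ln\E_\mu e^{-g},\label{eq:gibbs}\\
\E_{f\in G}\KL(\nu_f\|\mu)&=\E_{f\in G}\KL(\nu_f\|\nu_G)+\KL(\nu_G\|\mu).\label{eq:chain}
\end{align}

\section{Main results}\label{sec:results}

A class of Littlestone dimension zero has a single member, so we assume $1\le d<\infty$ from now on.

\begin{theorem}\label{thm:main1}
Let $\cH$ be a class on a countable domain with $\ldim(\cH)=d$. For every $\eps\in(0,1)$, it has an $(\eps,\lfloor e^{216d}\rfloor)$-list replicable learner that reaches confidence $1-\delta$ with
\[
2^{O(d)}\cdot\frac{\log(2/\eps)\log(2/\delta)}{\eps}
\]
examples. In particular, $\LR(\cH)\le e^{216d}$.
\end{theorem}

For comparison, the learner of~\cite[Theorem 3.1]{BHLT26} has list size $(d+2)^d$ and uses $2^{O(d^2\log d)}\eps^{-2}\delta^{-(d+1)}$ examples. The dual of the full class on $2^d$ points has Littlestone dimension $d$ and needs lists of size $\Omega(2^d)$~\cite{CCMY24}. Hence the exponent in Theorem~\ref{thm:main1} has the right order.

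\begin{theorem}\label{thm:main2}
There is an absolute constant $c_0$ such that every class $\cH$ on a countable domain with $\ldim(\cH)=d$ and $\ldim(\cH^*)=d^*$ satisfies
\[
\LR(\cH)\le(2+d+d^*)^{c_0}.
\]
\end{theorem}

For example, the vertex neighborhoods of a countable graph form a class with $d^*=d$. Their list replicability number is therefore at most polynomial in their Littlestone dimension. We have not optimized $216$ or $c_0$.

\section{Technical overview}\label{sec:overview}

\paragraph{Proof of Theorem~\ref{thm:main1}.}
Let $\mu$ be the output distribution of an ERM. The cost of a hypothesis $f$ is the infimum of $\KL(\nu\|\mu)+\lambda\dis(\nu,f)$ over ``witnesses'' $\nu$, where $\lambda=\Theta(d)$. Costs can be estimated from samples, and cheap hypotheses are accurate. It remains to count the hypotheses of nearly minimal cost.

For a set $G$ of such hypotheses, let $I(G)$ be the mutual information between a uniform $f\in G$ and a draw from its witness. Averaging the witnesses gives a witness for $\Maj(G)$. This saves $I(G)$ in relative entropy and adds at most $\lambda b(G)$ to the disagreement term. Near-minimality therefore forces $b(G)=\Omega(I(G)/\lambda)$.

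Now split $G$ at a point where the minority fraction is $p=b(G)$. On average, $\ln|G|$ falls by $O(\sqrt p)$ and the information falls by $\Omega(p)$. So each unit of information accounts for $O(\sqrt{\lambda/I})$ units of entropy. This rate is integrable at $I=0$, and the information starts at $O(\lambda)$. Hence $\ln|G|=O(\lambda)$.

\paragraph{Proof of Theorem~\ref{thm:main2}.}
We enlarge $\cH$ to a class $\cF$ whose members have ranks between $0$ and $d$. A strongly concave program that rewards rank and penalizes error produces an accurate weighted vote $w_D$ over $\cF$, and samples determine $w_D$ to any desired precision. Almost all of its weight lies in a container of size $2^{\poly(d,d^*)}$. Discretizing the weights at a random threshold gives a random member of a fixed chain of sets.

We then need to round these sets to hypotheses so that every chain produces few outputs. Each set is summarized by a short tuple. If each summary could occur together with only boundedly many others, random shifts and the local lemma would give a rounding with polylogarithmically many outputs per chain. However, a hypothesis may belong to infinitely many containers. This is where $d^*$ enters. The containers themselves form a class of Littlestone dimension $\poly(d,d^*)$. This lets us cut each chain into polynomially many pieces on which the required degree bound holds.

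\section{Proof of Theorem~\ref{thm:main1}}\label{sec:proof1}

Throughout this section, $\lambda=18d$ and $\mu$ is a countably supported distribution on $\cH$.

\subsection{Counting lemma}

For any hypothesis $f$, define
\[
\cost_\mu(f)=\inf_\nu\bigl\{\KL(\nu\|\mu)+\lambda\dis(\nu,f)\bigr\},
\]
where $\nu$ ranges over distributions on $\supp\mu$. Put
\[
\cost_\mu^*=\inf_f\cost_\mu(f),\qquad
\Lambda(\mu)=\bigl\{f:\cost_\mu(f)<\cost^*_\mu+\tfrac1{16}\bigr\}.
\]
Since $\KL(\mu(\cdot\mid A)\|\mu)=\ln(1/\mu(A))$, Lemma~\ref{lem:good} with $\eta=1/8$ gives
\[
\cost_\mu^*\le d\ln8+\lambda/8\le\lambda/4-1/16.
\]
For each $f\in\Lambda(\mu)$ we may therefore fix a witness $\nu_f$ with
\begin{equation}\label{eq:witness}
\KL(\nu_f\|\mu)+\lambda\dis(\nu_f,f)<\cost_\mu^*+\tfrac1{16}\le\lambda/4.
\end{equation}
In particular, $\KL(\nu_f\|\mu)\le\lambda/4$ and $\dis(\nu_f,f)\le1/4$.

\begin{lemma}[Counting lemma]\label{lem:count}
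$|\Lambda(\mu)|\le e^{12\lambda}$.
\end{lemma}

\begin{proof}
For a finite nonempty $G\subseteq\Lambda(\mu)$, let
\[
\nu_G=\E_{f\in G}\,\nu_f,\qquad I(G)=\E_{f\in G}\KL(\nu_f\|\nu_G).
\]
By \eqref{eq:chain} and \eqref{eq:witness}, $I(G)\le\lambda/4$. It is thus enough to prove
\begin{equation}\label{eq:induction}
\ln|G|\le24\sqrt{\lambda I(G)}.
\end{equation}
We induct on $|G|$. The case $|G|=1$ is trivial. Let $|G|\ge2$, and write $I=I(G)$ and $p=b(G)\in(0,1/2]$.

\paragraph{Some point splits $G$ well.}
Use $\nu_G$ as a witness for $\Maj(G)$. By \eqref{eq:average}, \eqref{eq:chain} and \eqref{eq:witness},
\[
\cost_\mu^*\le\KL(\nu_G\|\mu)+\lambda\dis(\nu_G,\Maj(G))\le\cost_\mu^*+\tfrac1{16}-I+\lambda p.
\]
Hence $I\le\lambda p+1/16$.

Distinct $f,f'\in G$ differ at some point, so $\TV(\nu_f,\nu_{f'})\ge3/4-1/4=1/2$. Averaging the triangle inequality over distinct pairs gives $\E_{f\in G}\TV(\nu_f,\nu_G)\ge1/4$. The inequalities of Pinsker and Jensen now give $I\ge1/8$. Together, the two bounds imply
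\begin{equation}\label{eq:balanced}
0<I\le2\lambda p.
\end{equation}

\paragraph{Splitting uses up information.}
Choose a point at which the minority $G_0\subset G$ has size $p|G|$, and let $G_1=G\setminus G_0$. Apply \eqref{eq:chain} to $G_0$ and to $G_1$, with $\nu_G$ in place of $\mu$. This gives
\[
I=pI(G_0)+(1-p)I(G_1)+J,\qquad
J=p\KL(\nu_{G_0}\|\nu_G)+(1-p)\KL(\nu_{G_1}\|\nu_G).
\]
At the chosen point, the minority label has probability at least $3/4$ under $\nu_{G_0}$ and at most $1/4$ under $\nu_{G_1}$. Thus $\TV(\nu_{G_0},\nu_G)\ge(1-p)/2$ and $\TV(\nu_{G_1},\nu_G)\ge p/2$. By Pinsker's inequality,
\begin{equation}\label{eq:gain}
J\ge\tfrac12p(1-p)^2+\tfrac12(1-p)p^2=\tfrac12p(1-p)\ge p/4.
\end{equation}

\paragraph{The inductive step.}
The binary entropy satisfies $H(p)\le p\ln(1/p)+p\le2\sqrt p$, because $\ln(1/p)\le 2(p^{-1/2}-1)$. The induction hypothesis and concavity of the square root give
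\begin{align*}
\ln|G|&=H(p)+p\ln|G_0|+(1-p)\ln|G_1|\\
&\le2\sqrt p+24\sqrt{\lambda(I-J)}\\
&\le2\sqrt p+24\sqrt{\lambda I}-12J\sqrt{\lambda/I}.
\end{align*}
By \eqref{eq:balanced} and \eqref{eq:gain}, $12J\sqrt{\lambda/I}\ge3p/\sqrt{2p}>2\sqrt p$. This proves \eqref{eq:induction}.
\end{proof}

\subsection{Estimating the cost}

An empirical distribution need not be close to $\mu$ in total variation. Nevertheless it determines all costs approximately, as a dual formula shows.

\begin{lemma}\label{lem:estimate}
There is $k=2^{O(d)}\log(2/\delta)$, independent of $\mu$, such that the empirical distribution $\widehat\mu$ of $k$ draws from $\mu$ satisfies
\[
\sup_{f\in\{\pm1\}^\cX}|\cost_{\widehat\mu}(f)-\cost_\mu(f)|\le\tfrac1{64}
\]
with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For a finitely supported distribution $q$ on $\cX$, let $g_{q,f}(h)=q\{x:h(x)\ne f(x)\}$. We claim that
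\begin{equation}\label{eq:dual}
\cost_\mu(f)=\sup_q\Bigl(-\ln\E_{h\sim\mu}\,e^{-\lambda g_{q,f}(h)}\Bigr).
\end{equation}
Put $\Theta(\nu,q)=\KL(\nu\|\mu)+\lambda\E_\nu g_{q,f}$, so that $\cost_\mu(f)=\inf_\nu\sup_q\Theta(\nu,q)$. Since $\Theta(\mu,q)\le\lambda$ for all $q$, we may restrict $\nu$ to the convex set $\{\nu:\KL(\nu\|\mu)\le\lambda\}$, both here and in $\inf_\nu\Theta(\nu,q)$. This set is closed in $\ell_1$ by lower semicontinuity of $\KL$, and it has uniformly small tails by \eqref{eq:event}. It is therefore compact. The function $\Theta$ is convex and lower semicontinuous in $\nu$, and affine and continuous in $q$. Sion's minimax theorem~\cite{Sion58} lets us exchange the infimum and the supremum, and \eqref{eq:gibbs} gives \eqref{eq:dual}. The same formula holds for $\widehat\mu$.

Every $g_{q,f}$ is a convex combination of the functions $h\mapsto\one[h(x)=b]$. These are the dual concepts and their complements, so by \ref{L1} they form a class of VC dimension $O(2^d)$. Apply Lemma~\ref{lem:uc} with $\psi(t)=e^{-\lambda t}$ and $k=O(\lambda^2e^{2\lambda}(2^d+\ln(1/\delta)))$. With probability at least $1-\delta$, all expectations in \eqref{eq:dual} are estimated to within $e^{-\lambda}/64$. The true and empirical expectations lie in $[e^{-\lambda},1]$, where the logarithm is $e^\lambda$-Lipschitz. The lemma follows.
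\end{proof}

\subsection{Finishing the proof}

Fix an ERM, and choose $n=O(d\log(2/\eps)/\eps)$ so that its loss exceeds $\eps/2$ with probability at most $e^{-2\lambda}$. Take $k$ from Lemma~\ref{lem:estimate}.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{The minimum-cost learner.}
\begin{enumerate}
\item Run the ERM on $k$ independent samples of size $n$, and let $\widehat\mu$ be the empirical distribution of the $k$ results.
\item Return a hypothesis $\widehat f$ with $\cost_{\widehat\mu}(\widehat f)\le\cost^*_{\widehat\mu}+1/64$.
\end{enumerate}
\end{minipage}}
\end{center}

Let $D$ be realizable and let $\mu$ be the distribution of one ERM output. It is countably supported because there are countably many samples. With probability at least $1-\delta$, Lemma~\ref{lem:estimate} gives $\cost_\mu(\widehat f)\le\cost_\mu^*+3/64$, and then $\widehat f\in\Lambda(\mu)$. By Lemma~\ref{lem:count}, this list has at most $e^{216d}$ members.

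It remains to check that each $f\in\Lambda(\mu)$ is accurate. Let $E=\{h:\loss_D(h)>\eps/2\}$. Since $\mu(E)\le e^{-2\lambda}$, \eqref{eq:event} and \eqref{eq:witness} give
\[
\nu_f(E)\le\frac{\lambda/4+\ln2}{2\lambda}\le\frac14.
\]
If $f(x)\ne y$, then $\nu_f\{h:h(x)\neq y\}\ge3/4$, and so $\nu_f\{h\notin E:h(x)\ne y\}\ge1/2$. Averaging over $(x,y)\sim D$ gives
\[
\tfrac12\loss_D(f)\le\sum_{h\notin E}\nu_f(h)\loss_D(h)\le\eps/2.
\]
The learner uses $nk$ examples, which is the stated bound.\qed

\section{Proof of Theorem~\ref{thm:main2}}\label{sec:proof2}

We may assume $d^*<\infty$. In this section, $\poly$ denotes any quantity bounded by a fixed power of $2+d+d^*$. We set
\[
\eta=2^{-10(d+d^*)},\qquad\lambda=16(d+1),\qquad L=(d+1)\eta^{-d}.
\]
Note that $\lambda\eta<1/2$ and $\log L\le\poly$.

\subsection{Ranks and containers}

Let $\cF_0=\cH$ and
\[
\cF_{r+1}=\{\Maj(G):G\subseteq\cF_r,\ 2\le|G|<\infty,\ b(G)\le\eta\},\qquad\cF=\bigcup_{r\ge0}\cF_r.
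\]
The first part of the next lemma adapts~\cite[Lemma 5.5]{BHLT26}. See also~\cite{MMM25,MY26}.

\begin{lemma}\label{lem:rank}
We have $\cF_r=\emptyset$ for $r>d$. Moreover, $\ldim(\cF)\le d$ and $\ldim(\cF^*)\le d^*$.
\end{lemma}

\begin{proof}
We show by induction that $\ldim(\cF_r)\le d-r$ for $0\le r\le d+1$. Assume this for some $r\le d$, and suppose that $\cF_{r+1}$ shatters a tree of depth $d-r$. Consider a branch, followed by $\Maj(G)$ with $G$ as in the definition of $\cF_{r+1}$. Since $0<b(G)\le\eta$, we have $|G|\ge1/\eta$. Hence at least $(1-d\eta)|G|\ge2$ members of $G$ follow the branch. Extend the branch by a point on which two of them differ. Doing so for every branch gives a tree of depth $d-r+1$ shattered by $\cF_r$, a contradiction. Thus $\cF_{d+1}$ is empty, and so are all later classes.

By \eqref{eq:average} and induction on $r$, every $f\in\cF_r$ has a finitely supported distribution $\nu_f$ on $\cH$ with $\dis(\nu_f,f)\le r\eta\le d\eta$. Since $(d+1)d\eta<1$, any $d+1$ values of $f$ are matched by a member of $\cH$. This gives $\ldim(\cF)\le d$.

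Finally, suppose that $\cF^*$ shatters a tree of depth $d^*+1$. Its nodes carry members of $\cF$. For each branch, fix a point of $\cX$ that follows it. Replace the hypothesis $f$ at each node by a draw from $\nu_f$. The probability that some fixed point no longer follows its branch is at most $(d^*+1)2^{d^*+1}d\eta<1$. So $\cH^*$ shatters a tree of depth $d^*+1$, which is impossible.
\end{proof}

For $f\in\cF$, let $\rk(f)=\max\{r:f\in\cF_r\}$. For a distribution $Q$ on $\cX\times\{\pm1\}$, define
\[
s_Q(f)=\rk(f)-\lambda\loss_Q(f),\qquad s_Q^*=\sup_{f\in\cF}s_Q(f),\qquad
C_Q=\{f\in\cF:s_Q(f)\ge s_Q^*-\tfrac12\}.
\]
The functions $(x,y)\mapsto\one[f(x)\ne y]$, $f\in\cF$, form a class of VC dimension at most $d$. By Lemma~\ref{lem:uc} there is $m=O(d\lambda^2)$ such that, for every $Q$, the empirical distribution $Q'$ of some $m$-tuple satisfies
\begin{equation}\label{eq:sparse}
|s_Q(f)-s_{Q'}(f)|\le\tfrac18\qquad(f\in\cF).
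\end{equation}
A \emph{container} is a set $C_{Q'}$, where $Q'$ is the empirical distribution of any $m$ labeled points. Let $\cC$ be the family of containers, viewed as a class on the domain $\cF$.

\begin{lemma}\label{lem:containers}
Every container has at most $L$ elements, and $\ldim(\cC)\le\poly$.
\end{lemma}

\begin{proof}
If $|C_Q|>L$, then $C_Q$ has a finite subset of more than $\eta^{-d}$ hypotheses of the same rank $r$. Apply Lemma~\ref{lem:good} to the uniform distribution on this subset. We obtain $G\subseteq C_Q$, all of rank $r$, with $|G|\ge2$ and $b(G)\le\eta$. Then $\Maj(G)$ has rank at least $r+1$, and its loss exceeds the average loss in $G$ by at most $\eta$. Hence
\[
s_Q(\Maj(G))\ge s_Q^*-\tfrac12+1-\lambda\eta>s_Q^*,
\]
a contradiction.

For the second claim, suppose that $\cC$ shatters a tree of depth $n$. We encode branches by the mistakes of SOA, as in~\cite{BPS09}. Let $Q$ be the empirical distribution of $(x_1,y_1),\dots,(x_m,y_m)$, and let $f_1,\dots,f_n$ be the nodes on the branch followed by $C_Q$. Record:
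\begin{itemize}
\item the labels $y_1,\dots,y_m$;
\item the number $s_Q^*$, which has at most $(d+1)(m+1)$ possible values;
\item for each $i$, the positions at which SOA for $\cF^*$ errs on the sequence $(f_j,f_j(x_i))_{j\le n}$. By \ref{L3} and Lemma~\ref{lem:rank}, there are at most $d^*$ of these.
\end{itemize}
The record determines the branch one step at a time. On reaching $f_j$, we recover each $f_j(x_i)$ from the prediction of SOA and the recorded mistakes. This gives $s_Q(f_j)$ and tells us whether $f_j\in C_Q$. Consequently
\[
2^n\le2^m(d+1)(m+1)(n+1)^{md^*},
\]
and so $n\le\poly$.
\end{proof}

\subsection{A stable weighted vote}

A \emph{vote} is a finitely supported probability vector $w$ on $\cF$. Its error on a labeled point is $\err_w(x,y)=\sum_fw(f)\one[f(x)\ne y]$. We use the same notation for signed vectors.

\begin{lemma}\label{lem:vote}
For all $\eps,\delta,\xi\in(0,1)$ there are a sample size $n$ and a map from samples to votes $\widehat w$ with the following property. Every realizable $D$ has a vote $w_D$ and a container $C$ such that
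\begin{enumerate}[label=(\roman*)]
\item $\Pr_{z\sim D}[\err_{w_D}(z)\ge1/8]\le\eps$;
\item $w_D(\cF\setminus C)\le\xi$;
\item $\|\widehat w-w_D\|_\infty\le\xi$ with probability at least $1-\delta/2$ over a sample from $D^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=16\ln(1/\eps)$, $M=\lambda\beta+1$ and $\zeta=\xi^2/(512M)$. Define
\[
\Phi_D(w)=\sum_fw(f)\rk(f)-\frac\lambda\beta\ln\E_{z\sim D}\,e^{\beta\err_w(z)}-\frac1{32}\|w\|_2^2.
\]
This is at most $d$. Choose a vote $w_D$ whose value is within $\zeta$ of $\sup\Phi_D$. Given a sample with empirical distribution $\widehat D$, choose $\widehat w$ whose value is within $\zeta/3$ of $\sup\Phi_{\widehat D}$.

\paragraph{Accuracy.}
Point masses on concepts of arbitrarily small loss show that $\sup\Phi_D\ge-1/32$. Hence $\Phi_D(w_D)\ge-1$, and
\[
\ln\E_D\,e^{\beta\err_{w_D}}\le\beta(d+1)/\lambda=\beta/16.
\]
By Markov's inequality, the probability in (i) is at most $e^{-\beta/16}=\eps$.

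\paragraph{Concentration on a container.}
Let $Q(z)$ be proportional to $D(z)e^{\beta\err_{w_D}(z)}$. Choose $Q'$ as in \eqref{eq:sparse} and set $C=C_{Q'}$. Every $f\notin C$ then has $s_Q(f)<s_Q^*-1/4$. Pick $g\in\cF$ with $s_Q(g)\ge s_Q^*-1/8$, and let $a=w_D(\cF\setminus C)$. We move the weight outside $C$ towards $g$: put
\[
u=a\one_{\{g\}}-w_D\one_{\cF\setminus C},\qquad \varphi(t)=\Phi_D(w_D+tu)\quad(0\le t\le1).
\]
Differentiating at zero gives
\[
\varphi'(0)=\sum_fu(f)s_Q(f)-\tfrac1{16}\langle w_D,u\rangle\ge\frac a8-\frac a{16}=\frac a{16}.
\]
Also $\varphi''(t)=-\lambda\beta V_t-\|u\|_2^2/16$, where $V_t$ is the variance of $\err_u$ under the distribution proportional to $De^{\beta\err_{w_D+tu}}$. Since $|\err_u|\le1$ and $\|u\|_2\le2$, we have $\varphi''\ge-M$. Taking $t=a/(16M)$ yields
\[
\zeta\ge\varphi(t)-\varphi(0)\ge\frac{a^2}{512M}.
\]
Thus $a\le\xi$, which is (ii).

\paragraph{Estimation.}
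Apply Lemma~\ref{lem:uc} to the loss functions of $\cF$ with $\psi(t)=e^{\beta t}$. The logarithm is $1$-Lipschitz on $[1,\infty)$. So there is an $n$, independent of $D$, for which $\sup_w|\Phi_{\widehat D}(w)-\Phi_D(w)|\le\zeta/3$ with probability at least $1-\delta/2$. On this event both $\Phi_D(\widehat w)$ and $\Phi_D(w_D)$ are within $\zeta$ of $\sup\Phi_D$. The first two terms of $\Phi_D$ are concave, so
\[
\Phi_D\Bigl(\frac{\widehat w+w_D}2\Bigr)\ge\sup\Phi_D-\zeta+\frac1{128}\|\widehat w-w_D\|_2^2.
\]
Therefore $\|\widehat w-w_D\|_2^2\le128\zeta\le\xi^2$, which gives (iii).
\end{proof}

\subsection{Selection lemma}

The next lemma is purely combinatorial. A \emph{chain} is a family of sets that is totally ordered by inclusion.

\begin{lemma}[Selection lemma]\label{lem:selection}
Let $\cT$ be a family of nonempty subsets of a set $U$. Write $u\sim u'$ if some member of $\cT$ contains both $u$ and $u'$, allowing $u=u'$. Suppose that each $u$ has at most $\Delta$ elements $u'$ with $u\sim u'$, where $\Delta\ge2$. Then there is a map $\phi:\cT\to U$ such that
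\begin{enumerate}[label=(\roman*)]
\item for every $T\in\cT$, some $u\in T$ satisfies $\phi(T)\sim u$;
\item $\phi$ takes $O(\log^6\Delta)$ values on every chain in $\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
K=\lceil2\log_2\Delta\rceil,\qquad k=\lceil(K+1)^2\ln(2\Delta)\rceil,\qquad t=\lceil(k+3)\ln\Delta\rceil+3.
\]
Let $\Gamma(u)=\{c:c\sim u'\sim u\text{ for some }u'\}$, which has at most $\Delta^2$ elements. For a finite nonempty set or tuple $P$ and $c\in U$, let $a(P,c)$ be the fraction of entries $u$ of $P$ with $u\sim c$.

A \emph{probe} is a $k$-tuple whose entries lie in a single member of $\cT$. If $u$ is its first entry, we write $\Gamma(P)=\Gamma(u)$. Every $T\in\cT$ has a probe $P\in T^k$ with
\begin{equation}\label{eq:probe}
|a(P,c)-a(T,c)|\le\frac1{K+1}\qquad(c\in U).
\end{equation}
Indeed, only the at most $\Delta^2$ elements $c$ with $a(T,c)>0$ matter. By Hoeffding's inequality, a random tuple fails for any one of them with probability at most $1/(2\Delta^2)$.

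Give each $c\in U$ an independent shift $Y_c\in\{0,\dots,K\}$ with $\Pr[Y_c\ge j]=2^{-j}$ for $0\le j\le K$. For a probe or a member of $\cT$, define the score
\[
Z(P,c)=\lfloor(K+1)a(P,c)\rfloor+Y_c.
\]
A probe $P$ is \emph{crowded} if more than $120t$ elements $c\in\Gamma(P)$ satisfy $Z(P,c)\ge\max_{c'\in\Gamma(P)}Z(P,c')-4$.

\paragraph{A probe is rarely crowded.}
Fix $P$. We may assume $|\Gamma(P)|\ge t$. Let $X_z$ count the elements $c\in\Gamma(P)$ with $Z(P,c)\ge z$, and let $z$ be the largest integer with $\E X_z\ge t$. For every integer $j$,
\[
\Pr[Y_c\ge j-5]\le32\bigl(\Pr[Y_c\ge j]+2^{-K}\bigr).
\]
Hence $\E X_{z-4}\le32(\E X_{z+1}+1)\le64t$. Both $X_z$ and $X_{z-4}$ are sums of independent indicators, so
\[
\Pr[X_z=0]\le e^{-t},\qquad\Pr[X_{z-4}>120t]\le e^{64(e-1)t-120t}\le e^{-t}.
\]
If neither event occurs, $P$ is not crowded. So $P$ is crowded with probability at most $2e^{-t}$.

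\paragraph{Avoiding all crowded probes.}
The event that $P$ is crowded depends only on the shifts in $\Gamma(P)$. If $\Gamma(P')$ meets $\Gamma(P)$, there are at most $\Delta^4$ choices for the first entry of $P'$, and then at most $\Delta^{k-1}$ choices for the others. Thus each event shares variables with at most $\Delta^{k+3}$ events, itself included. Since $e\cdot2e^{-t}\cdot\Delta^{k+3}<1$, the symmetric Lov\'asz local lemma~\cite{AS16} shows that any finitely many of these events can be avoided simultaneously. Each event involves finitely many shifts. By compactness of $\{0,\dots,K\}^U$, we can therefore fix shifts for which no probe is crowded.

\paragraph{The map.}
Let $\phi(T)$ be any maximizer of $Z(T,\cdot)$ over $U$. Elements of $T$ score at least $K+1$, while elements with $a(T,c)=0$ score at most $K$. This proves (i).

Members of $\cT$ have size at most $\Delta$. So any chain can be divided into $O(K\log\Delta)$ groups such that every set $T$ has size at least $(1-\frac1{K+1})|T_0|$, where $T_0$ is the largest set in its group. Fix a group, and take a probe $P$ satisfying \eqref{eq:probe} for $T_0$. For each $T$ in the group and each $c$, we have $|a(T,c)-a(P,c)|\le2/(K+1)$ and hence $|Z(T,c)-Z(P,c)|\le2$. It follows that $Z(P,\phi(T))\ge Z(P,c)-4$ for all $c$. Also $\phi(T)\in\Gamma(P)$, by (i) and the inclusion $T\subseteq T_0$. Since $P$ is not crowded, $\phi$ takes at most $120t$ values on the group. The total is $O(tK\log\Delta)=O(\log^6\Delta)$.
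\end{proof}

\subsection{Rounding along chains}

Let $N=100L$. We represent a vote by a subset of $\cF\times[N]$, in which each pair $(f,i)$ stands for weight $1/N$ on $f$. Call $A$ \emph{admissible} if $A\subseteq C\times[N]$ for some container $C$ and $\frac{23}{24}N\le|A|\le N$.

\begin{lemma}\label{lem:rounding}
One can assign a hypothesis $g_A$ to every admissible $A$ so that
\begin{enumerate}[label=(\roman*)]
\item for every $x$, at least a quarter of the pairs $(f,i)\in A$ have $f(x)=g_A(x)$;
\item every chain of admissible sets receives at most $\poly$ distinct hypotheses.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\ldim(\cC)$, which is at most $\poly$ by Lemma~\ref{lem:containers}. Write $\pi(A)$ for the projection of $A$ to $\cF$.

\paragraph{Depth.}
For a tuple $\tau$ from $\cF$, let $\cC_\tau$ be the family of containers that include all its entries. Call $\tau=(f_1,\dots,f_j)$ \emph{descending} if
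\[
\ldim(\cC)>\ldim(\cC_{(f_1)})>\dots>\ldim(\cC_{(f_1,\dots,f_j)})\ge0.
\]
The empty tuple is descending. The \emph{depth} $j(A)$ of an admissible set is the greatest length of a descending tuple from $\pi(A)$. It lies in $\{0,\dots,R\}$ and does not decrease when $A$ grows.

For descending $\tau$, let
\[
B(\tau)=\{f\in\cF:\ldim(\cC_{(\tau,f)})=\ldim(\cC_\tau)\}.
\]
We bound its size by the argument of~\cite[Lemma 5.2]{BHLT26}. Put $r=\ldim(\cC_\tau)$, and take $2^r$ members of $\cC_\tau$ that shatter a tree of depth $r$. If $f$ belongs to none of them, the members of $\cC_\tau$ that omit $f$ have dimension $r$, so $f\notin B(\tau)$ by \ref{L2}. Hence $|B(\tau)|\le2^RL$.

If $\tau$ is a descending tuple from $\pi(A)$ of length $j(A)$, then
\begin{equation}\label{eq:trapped}
\pi(A)\subseteq B(\tau).
\end{equation}
Indeed, for $f\in\pi(A)$ the family $\cC_{(\tau,f)}$ is nonempty because $A$ is admissible, and $(\tau,f)$ is too long to be descending.

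\paragraph{Summaries.}
Let $p_A(x)$ be the fraction of pairs $(f,i)\in A$ with $f(x)=1$. For a tuple $\omega$ from $\cF$, let $p_\omega(x)$ be the fraction of its entries with $f(x)=1$. Since $\VC(\cF^*)\le d^*$, Lemma~\ref{lem:uc} provides $\ell=O(d^*+1)$ such that every admissible $A$ has an $\ell$-tuple $\omega(A)$ from $\pi(A)$ with $\|p_{\omega(A)}-p_A\|_\infty\le1/24$. Fix such a tuple, and fix a descending tuple $\tau(A)$ from $\pi(A)$ of length $j(A)$. The \emph{summary} of $A$ is $u(A)=(\tau(A),\omega(A))$. Let $U$ be the set of all summaries, and let $\cT$ consist of the sets
\[
T(A)=\{u(A'):A'\subseteq A\text{ is admissible and }j(A')=j(A)\}
\]
for admissible $A$. Admissible sets $A'\subseteq A$ satisfy $|A'|\ge\frac{23}{24}|A|$, so $\|p_{A'}-p_A\|_\infty\le1/24$. Therefore
\begin{equation}\label{eq:close}
\|p_\omega-p_A\|_\infty\le\tfrac1{12}\qquad\text{for all }(\tau,\omega)\in T(A).
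\end{equation}

Fix a summary $(\tau,\omega)$, and consider any $A$ with $(\tau,\omega)\in T(A)$. Then $\tau$ is a descending tuple from $\pi(A)$ of length $j(A)$. By \eqref{eq:trapped}, every member of $T(A)$ is a pair of tuples from $B(\tau)$, of lengths $|\tau|$ and $\ell$. The set $B(\tau)$ does not depend on $A$. So Lemma~\ref{lem:selection} applies to $\cT$ with
\[
\Delta=(2^RL)^{R+\ell},\qquad\log\Delta\le\poly.
\]

\paragraph{The assignment.}
Let $\phi$ be the resulting map. If $\phi(T(A))=(\tau,\omega)$, define $g_A=\Maj(\omega)$.

By Lemma~\ref{lem:selection}(i), $(\tau,\omega)$ and some $(\tau',\omega')\in T(A)$ lie in a common set $T(A_1)$. Three applications of \eqref{eq:close} give
\[
\|p_\omega-p_A\|_\infty\le\|p_\omega-p_{A_1}\|_\infty+\|p_{A_1}-p_{\omega'}\|_\infty+\|p_{\omega'}-p_A\|_\infty\le\tfrac14.
\]
At every point, at least half of the entries of $\omega$ agree with $g_A$. This proves (i).

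For (ii), divide a chain into at most $R+1$ parts according to depth. Within one part, $A\subseteq A'$ implies $T(A)\subseteq T(A')$. By Lemma~\ref{lem:selection}(ii), the whole chain receives $O((R+1)\log^6\Delta)\le\poly$ hypotheses.
\end{proof}

\subsection{Finishing the proof}

Fix $\eps,\delta\in(0,1)$, and apply Lemma~\ref{lem:vote} with $\xi=\delta/(4NL)$. For a vote $w$ and $\theta\in[0,1]$, let
\[
A_\theta(w)=\{(f,i)\in\cF\times[N]:i+\theta\le Nw(f)\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{The rounded-vote learner.}
\begin{enumerate}
\item Compute the vote $\widehat w$ of Lemma~\ref{lem:vote} from the sample.
\item Draw $\theta$ uniformly from $[0,1]$, and set $A=A_\theta(\widehat w)$.
\item Return $g_A$ if $A$ is admissible, and a fixed hypothesis otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

Let $D$ be realizable, with vote $w_D$ and container $C$ as in Lemma~\ref{lem:vote}.

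\paragraph{The list.}
Each $f$ contributes between $Nw_D(f)-2$ and $Nw_D(f)$ pairs to $A_\theta(w_D)$. Hypotheses outside $C$ contribute none, because $N\xi<1/4$. Moreover,
\[
N\ge|A_\theta(w_D)|\ge N(1-\xi)-2L\ge N-3L\ge\tfrac{23}{24}N.
\]
So the sets $A_\theta(w_D)$, $\theta\in[0,1]$, are admissible, and they form a chain. By Lemma~\ref{lem:rounding}(ii), the list
\[
\Lambda_D=\{g_{A_\theta(w_D)}:\theta\in[0,1]\}
\]
has at most $\poly$ members. This bound does not depend on $\eps$ or $\delta$.

\paragraph{Accuracy.}
Let $A=A_\theta(w_D)$, and suppose that $g_A(x)\ne y$. By Lemma~\ref{lem:rounding}(i), at least $|A|/4$ pairs $(f,i)\in A$ have $f(x)\ne y$. Thus $\err_{w_D}(x,y)\ge|A|/(4N)>1/8$. Lemma~\ref{lem:vote}(i) now gives $\loss_D(g_A)\le\eps$.

\paragraph{Confidence.}
With probability at least $1-\delta/2$, the sample satisfies $\|\widehat w-w_D\|_\infty\le\xi$. Fix such a sample. If $f\notin C$, then $N\widehat w(f)\le2N\xi<1$, so $f$ contributes to neither $A_\theta(\widehat w)$ nor $A_\theta(w_D)$. If $f\in C$, its contributions to these sets can differ only when $Nw_D(f)-\theta$ is within $N\xi$ of an integer. This has probability at most $2N\xi$ over $\theta$. By a union bound over $C$, the two sets are equal except with probability $2NL\xi=\delta/2$.

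The output therefore lies in $\Lambda_D$ with probability at least $1-\delta$, and $\LR(\cH)\le\poly$.\qed

\end{document}
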